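\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{An Exact Stability Criterion for Approximate Value Iteration\\ on Finite Stochastic Shortest Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate value iteration (AVI) averages noisy, biased evaluations of a Bellman operator using Robbins--Monro step-sizes. Ramaswamy and Bhatnagar studied its stability (almost sure boundedness) for contractive operators. We determine how far stability extends when the operator of a finite Markov decision process is only required to have a unique fixed point, as in stochastic shortest path problems with improper policies.

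Call the model branching if some state has two actions, with different transition laws, that can each be used infinitely often without termination. We prove that AVI is stable under all admissible errors and martingale noises if and only if the asymptotic error bound is below the least average cost of never terminating, and either the model is not branching or the step-sizes pass an explicit test. For noise of standard deviation $O(1+\nm{J}^q)$, $0\le q\le1$, and step-sizes $n^{-\beta}$, $1/2<\beta\le1$, the test reads $\beta>2q/(1+2q)$. Under the usual noise assumption $q=1$, the Robbins--Monro conditions are therefore insufficient for every branching model. We also find the rate of divergence, show that discounting can leave a peak that is stretched-exponential in the horizon, and characterize the models that are stable under all adapted asynchronous Robbins--Monro step-sizes.
\end{abstract}

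\section{Introduction}\label{sec_intro}

Many reinforcement learning algorithms solve Bellman's equation by moving a small step towards a sampled target. Their analysis usually has two parts. One first shows that the iterates stay bounded, and then identifies their limit. The second part can often be read off the mean dynamics. The first is more delicate, because the sampling noise grows with the iterate.

A contraction pulls the iterate back with a force proportional to its size, and this eventually dominates the noise. In a stochastic shortest path (SSP) problem, however, the Bellman operator is a weighted max-norm contraction only when every policy terminates. The standard theory \cite{BT91} allows policies that cycle forever at a cost, and such policies are present even in simple navigation tasks. Along a cycle, the restoring force stays bounded however large the iterate becomes. \emph{We determine exactly when this weaker force is enough.}

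\subsection{Approximate value iteration for shortest path problems}

Ramaswamy and Bhatnagar \cite{RB} consider the recursion
\begin{equation}\label{avi}
J_{n+1}=J_n+a(n)\left[TJ_n-J_n+\epsilon_n+M_{n+1}\right],
\end{equation}
in which $T$ is the Bellman operator, $\epsilon_n$ is an asymptotically bounded approximation error and $M_{n+1}$ is martingale noise. They treat discounted and SSP problems together, under two hypotheses on $T$. Their (AV1) asks for a contraction. Their (AV2) asks for a unique fixed point that is globally asymptotically stable for the mean ODE. Their Lyapunov function is built from (AV2), which holds for every standard SSP problem. It is thus natural to ask whether (AV1) can be deleted from their stability result.

It cannot. Example~\ref{ex} has two states, no approximation error and an unbiased importance sampling estimate of $T$. With step-sizes of order $n^{-\beta}$, $1/2<\beta<2/3$, and a large initial point, its iterates grow like $\exp(\Theta(n^{1-3\beta/2}))$ with probability close to one.

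Our main result, Theorem~\ref{thm_main}, gives the full answer. For each finite model with a unique fixed point, each Robbins--Monro step-size sequence, each error bound and each noise growth exponent in $[0,1]$, it decides whether \eqref{avi} is stable under all admissible perturbations. The step-sizes need not be monotone, and the conditions on the model can be checked by linear programming.

The same mechanism limits the contractive theory. Suppose that a branching model is discounted by $\gamma$, so that all the assumptions of \cite{RB} hold. For nondegenerate multiplicative noise, $1/2<\beta<2/3$ and a suitable fixed initial point, Theorem~\ref{thm_disc} shows that $\log\sup_n\nm{J_n}$ has exact order $(1-\gamma)^{-(2-3\beta)/\beta}$ with high probability. Hence their stability result has no quantitative version that is polynomial in the horizon for all Robbins--Monro step-sizes.

\subsection{Stochastic approximation with nonexpansive maps}

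Tsitsiklis \cite[Theorem 2]{Ts} proved convergence for a class of monotone nonexpansive maps with a unique fixed point, which includes SSP operators. He allows the noise variance to grow quadratically, but assumes that the iterates are bounded. Yu and Bertsekas \cite{YB} verified boundedness for the particular noise of Q-learning. Our results show that the assumption cannot be removed for general noise, even for two-state SSP problems.

The reason is the upward bias of a maximum of noisy estimates, an effect known from \cite{TS,vH}. Informally, two competing values of size $x$ fluctuate by about $x\sqrt{a(n)}$. If both lie on cycles, the maximum converts this fluctuation into a drift that is fed back to both. The drift is proportional to $x$, whereas the cost of cycling is not. Section~\ref{sec_escape} makes this rigorous. Section~\ref{sec_ana} shows that no such feedback occurs when the cycles offer no choice.

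\subsection{Asynchronous updates}

If each state has its own step-size, chosen from the past, then the choice of step-size can play the role of a choice of action. Section~\ref{sec_async} shows that stability for all such Robbins--Monro schedules holds precisely when the only actions that can be repeated forever are self-loops.

\section{Definitions and Notations}\label{sec_def}

Throughout, $\nm{\cdot}$ is the max-norm, $\one$ is the all-ones vector, and $e_s$ is the $s$-th unit row vector. Inequalities between vectors are componentwise. We write $x_n\asymp y_n$ if $x_n/y_n$ eventually lies between two positive constants.

\begin{itemize}
\item[] \textbf{[Model]} The states are $1,\dots,d$, and each has a finite nonempty set of actions. A state-action pair $(s,u)$ has a reward $r(s,u)$ and a nonnegative row vector $p(s,u)$ with $p(s,u)\one\le1$. The missing mass is the probability of termination. Put $R=\max|r(s,u)|$ and
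\[
TJ(s)=\max_u\left[r(s,u)+p(s,u)J\right].
\]
The map $T$ is monotone and nonexpansive, and $\nm{TJ}\le R+\nm J$. The same holds for its discounted version $T_\gamma J=T(\gamma J)$, $0<\gamma\le1$.

\item[] \textbf{[Invariant measure \& recurrent pair]} A probability distribution $\mu$ on pairs is \emph{invariant} if
\[
\sum_{s,u}\mu(s,u)p(s,u)=\sum_{s,u}\mu(s,u)e_s .
\]
The right side is its \emph{state marginal}. The invariant measures form a polytope $\I$, possibly empty. A pair is \emph{recurrent} if some $\mu\in\I$ gives it positive mass. In the language of \cite{dA}, these are the pairs that lie in end components.

\item[] \textbf{[Branching]} The model is \emph{branching} if there are recurrent pairs $(s,u)$ and $(s,u')$ with $p(s,u)\ne p(s,u')$.

\item[] \textbf{[Error tolerance]} Let $\epsilon_*=\min_{\mu\in\I}\langle\mu,-r\rangle$, with $\epsilon_*=\infty$ if $\I$ is empty. This is the least average cost of never terminating.

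\item[] \textbf{[Blocks]} Let $t_n=\sum_{i<n}a(i)$ and $n_k=\min\{n:t_n\ge k\}$. Block $k$ consists of the indices $n_k\le n<n_{k+1}$, and its \emph{length} is $t_{n_{k+1}}-t_{n_k}$. Put
\[
\sigma_k=\Big(\sum_{n_k\le n<n_{k+1}}a(n)^2\Big)^{1/2},\qquad S_k=\sum_{j<k}\sigma_j .
\]

\item[] \textbf{[Step-size index]} For $0\le q\le1$ and $x\ge1$, let
\[
\varphi_q(x)=\int_1^x y^{-q}\,dy,\qquad \Gamma_q=\liminf_{k\to\infty}\frac{S_k}{\varphi_q(k)} .
\]
In particular $\varphi_1=\log$. We will use the identity
\begin{equation}\label{scale}
\varphi_q(cx)=\varphi_q(c)+c^{1-q}\varphi_q(x),\qquad c,x\ge1 .
\end{equation}
\end{itemize}

\section{Approximate value iteration without a contraction}\label{sec_avi}

We study \eqref{avi} with a deterministic initial point. The variables $J_n$, $\epsilon_n$ and $M_n$ are adapted to a filtration $\{\F_n\}$.

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(U1)}] $T$ has exactly one fixed point $J^*$.
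\item[\textbf{(U2)}] The step-sizes are deterministic, $0\le a(n)\le1$, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[\textbf{(U3)}] $\limsup_n\nm{\epsilon_n}\le\epsilon$ almost surely.
\item[\textbf{(U4)}] The $M_n$ are square integrable martingale differences, and for some constant $K$,
\[
\E\left[\nm{M_{n+1}}^2\mid\F_n\right]\le K^2(1+\nm{J_n})^{2q}.
\]
\end{itemize}

Assumption (U1) holds if some policy is proper and every improper stationary policy has total reward $-\infty$ from some state \cite{BT91}. It is equivalent to (AV2) of \cite{RB}; see Remark~\ref{rem_ode}. Assumptions (U2), (U3) and (U4) with $q=1$ correspond to their conditions on the step-sizes, errors and noise. Under (U2), block lengths are at most $2$ and tend to $1$.

Fix the model, the step-sizes, $\epsilon\ge0$ and $q\in[0,1]$. We call AVI \emph{universally stable} if $\sup_n\nm{J_n}<\infty$ almost surely for every initial point and all errors and noises satisfying (U3) and (U4).

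\subsection{A sample-based example}

\begin{example}\label{ex}
There are two states. In either one we may stop, move to state $1$, or move to state $2$. Every action has reward $-1$, so
\[
TJ(s)=-1+\max\{0,J(1),J(2)\},\qquad J^*=-\one .
\]
The uniform distribution on the four moving pairs is invariant. The model is branching and $\epsilon_*=1$.

Suppose that the simulator aborts a transition with probability $1/2$, and that completed transitions receive importance weight $2$. With independent fair bits $B_n(s)$, the algorithm is
\begin{equation}\label{exrec}
J_{n+1}(s)=(1-a(n))J_n(s)+a(n)\left[-1+2B_{n+1}(s)\max\{0,J_n(1),J_n(2)\}\right].
\end{equation}
This is \eqref{avi} with $\epsilon_n=0$, and (U4) holds with $K=q=1$. It can also be read as importance-weighted synchronous Q-learning for one state with two looping actions and a free stopping action.
\end{example}

\section{Nondegenerate noise and escape to infinity}\label{sec_noise}

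Suppose that the model is branching. Fix recurrent pairs $(s_0,u)$ and $(s_0,u')$ with
\[
v:=p(s_0,u)-p(s_0,u')\ne0 .
\]
Since $\I$ is convex, we can also fix $\mu\in\I$ giving positive mass to both pairs. Let $\pi$ be its state marginal. We regard these choices as part of the model.

The next assumption says that the noise affects the comparison of $u$ with $u'$ at the full order allowed by (U4). Its parameters are $\kappa>0$ and $\Lambda,R_0\ge1$.

\begin{itemize}
\item[\textbf{(N)}] The $M_n$ are martingale differences, $\nm{M_{n+1}}\le\Lambda\kappa(1+\nm{J_n})^q$, and
\[
\E\left[(vM_{n+1})^2\mid\F_n\right]\ge\kappa^2\nm{J_n}^{2q}\quad\text{whenever }\nm{J_n}\ge R_0 .
\]
\end{itemize}

\begin{theorem}\label{thm_escape}
Let the model be branching and assume (U1), (U2), (N) and $\epsilon_n=0$. There is a constant $C$, depending only on the model and $\Lambda$, with the following property. If $\kappa\Gamma_q>C$, $\pi J_0\ge\nm{J_0}/2$ and $\nm{J_0}$ is large enough, then with probability at least $1-C(1+\kappa)^2\sum_na(n)^2$,
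\[
\nm{J_n}\to\infty\qquad\text{and}\qquad\varphi_q(1+\nm{J_n})\asymp S_{\lfloor t_n\rfloor}.
\]
\end{theorem}

Consider $a(n)=(n+N)^{-\beta}$ with $N\ge1$ and $1/2<\beta<1$. Then $t_n\asymp n^{1-\beta}$ and $\sigma_k^2\asymp a(n_k)$. Hence
\begin{equation}\label{poly}
\sigma_k\asymp k^{-\chi},\qquad\text{where }\chi=\frac{\beta}{2(1-\beta)} .
\end{equation}
It follows that $\Gamma_q=0$ if $\chi>q$, that $0<\Gamma_q<\infty$ if $\chi=q$, and that $\Gamma_q=\infty$ if $\chi<q$. For $\beta=1$, the $\sigma_k$ decay geometrically and $\Gamma_q=0$.

Now start \eqref{exrec} at $x\one$ with $x>0$. Then $J_n\ge-\one$ for all $n$. Whenever $\nm{J_n}\ge2$, the two noise components are therefore independent signs multiplied by $\nm{J_n}$. So (N) holds with $v=(1,-1)$, $q=\kappa=\Lambda=1$ and $R_0=2$. If $1/2<\beta<2/3$ and $x$ is large, Theorem~\ref{thm_escape} gives
\[
\log\nm{J_n}\asymp n^{1-3\beta/2}\quad\text{with probability }1-O(N^{1-2\beta}).
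\]

The proof of Theorem~\ref{thm_escape} is given in Section~\ref{sec_escape}. We first use it to characterize stability.

\section{Analyzing the stability of approximate value iteration}\label{sec_ana}

We begin with the structure of the model. Let
\[
\Delta(s,u)=J^*(s)-r(s,u)-p(s,u)J^*\ge0 .
\]
An action with $\Delta(s,u)=0$ is called \emph{greedy}. Every state has one, and
\begin{equation}\label{centred}
T(J^*+x)(s)=J^*(s)+\max_u\left[p(s,u)x-\Delta(s,u)\right].
\end{equation}

\begin{lemma}\label{lem_pot}
Assume (U1). Then $\epsilon_*>0$. For each $\lambda\in(0,\epsilon_*)$ there are vectors $h,f\ge0$ such that, for all pairs,
\begin{align}
1-\Delta(s,u)/\lambda+p(s,u)h&\le h(s),\label{h}\\
\one\{(s,u)\text{ is not recurrent}\}+p(s,u)f&\le f(s).\label{f}
\end{align}
\end{lemma}

\begin{proof}
Invariance gives $\langle\mu,-r\rangle=\langle\mu,\Delta\rangle\ge0$ for $\mu\in\I$. Suppose that $\epsilon_*=0$. Then some $\mu\in\I$ is supported on greedy pairs. Let $A$ be the support of its state marginal. By invariance, $p(s,u)\one_A=1$ on the support of $\mu$.

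The map $T^0x(s)=\max_{u\text{ greedy}}p(s,u)x$ is monotone and continuous, preserves $[0,1]^d$, and satisfies $T^0\one_A\ge\one_A$. Its iterates from $\one_A$ therefore increase to a nonzero fixed point $x\in[0,1]^d$. Take $\theta>0$ smaller than every positive value of $\Delta$. By \eqref{centred}, $J^*+\theta x$ is a second fixed point of $T$. This contradicts (U1).

By Farkas' lemma, a system $g(s,u)+p(s,u)y\le y(s)$ has a solution $y$ if and only if $\langle\mu,g\rangle\le0$ for all $\mu\in\I$. This condition holds for both \eqref{h} and \eqref{f}. Adding a positive multiple of $\one$ preserves solutions, so they can be taken nonnegative.
\end{proof}

For $0<\theta\le\lambda$, let
\[
V_\theta(J)=\max_s\big(|J(s)-J^*(s)|-\theta h(s)\big)^+ .
\]
This is the distance from $J$ to the box $[J^*-\theta h,J^*+\theta h]$, so it is $1$-Lipschitz.

\begin{lemma}\label{lem_box}
If $0\le a\le1$, $c>0$ and $\nm z\le\theta-c$, then
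\[
V_\theta\big(J+a(TJ-J+z)\big)\le\big(V_\theta(J)-ac\big)^+ .
\]
\end{lemma}

\begin{proof}
By \eqref{centred}, \eqref{h} and $\theta\le\lambda$, we have $T(J^*+\theta h)\le J^*+\theta h-\theta\one$. Using a greedy action, we also have $T(J^*-\theta h)\ge J^*-\theta h+\theta\one$.

Write $V=V_\theta(J)$, so that $|J-J^*|\le\theta h+V\one$. Monotonicity and nonexpansiveness give $|TJ+z-J^*|\le\theta h+(V-c)\one$. Now average these two bounds with weights $1-a$ and $a$.
\end{proof}

\begin{remark}\label{rem_ode}
Applying Lemma~\ref{lem_box} to Euler approximations gives $V_\theta(J(t))\le(V_\theta(J(0))-\theta t)^+$ along solutions of $\dot J=TJ-J$. Each box is thus invariant and is reached in finite time. Hence (U1) implies (AV2) of \cite{RB}. Moreover, $\int_0^\lambda V_\theta\,d\theta$ is a continuous, strict, global Lyapunov function. Example~\ref{ex} therefore also shows that their Theorem 1 fails without (A4), the hypothesis that compares the recursion with a projected copy.
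\end{remark}

Next we compare the recursion with a noise-free one. Given a starting index $m$, put
\[
W_n=\sum_{m\le i<n}a(i)M_{i+1},\qquad W_n^*=\max_{m\le i\le n}\nm{W_i}.
\]
Let $\bar J_n$, $n\ge m$, solve \eqref{avi} from $\bar J_m=J_m$ with the same errors and no noise. The next two lemmas hold, with the same constants, when $T$ is replaced by $T_\gamma$.

\begin{lemma}\label{lem_comp}
For $n\ge m$, we have $\nm{J_n-\bar J_n-W_n}\le2(t_n-t_m)W_n^*$.
\end{lemma}

\begin{proof}
The difference $x_n=J_n-\bar J_n-W_n$ satisfies $x_m=0$ and
\[
x_{n+1}=(1-a(n))x_n-a(n)W_n+a(n)(TJ_n-T\bar J_n).
\]
Nonexpansiveness gives $\nm{x_{n+1}}\le\nm{x_n}+2a(n)\nm{W_n}$.
\end{proof}

We will normalize the noise by running maxima of the iterates, in the spirit of the rescaling in \cite{Ts}. To undo the normalization, we use summation by parts: if $0<y_0\le y_1\le\cdots$, then
\begin{equation}\label{abel}
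\Big\lVert\sum_{i<n}x_i\Big\rVert\le2y_n\max_{l\le n}\Big\lVert\sum_{i<l}x_i/y_i\Big\rVert .
\end{equation}
In block $k$, take $m=n_k$ and define
\[
X_k=1+\nm{J_{n_k}},\qquad w_k=W^*_{n_{k+1}},\qquad \widehat X_n=1+\max_{n_k\le i\le n}\nm{J_i},
\]
\[
\omega_k=\max_{n_k\le n\le n_{k+1}}\Big\lVert\sum_{n_k\le i<n}a(i)M_{i+1}/\widehat X_i^{\,q}\Big\rVert .
\]

\begin{lemma}\label{lem_block}
Assume (U2) and (U4).
\begin{itemize}
\item[(i)] $\E[\omega_k^2\mid\F_{n_k}]\le4dK^2\sigma_k^2$. Almost surely, $\omega_k\to0$ and $\sum_{j<k}\omega_j\le2\sqrt d\,KS_k+O(1)$.
\item[(ii)] If $\omega_k\le1/20$ and $\nm{\epsilon_n}\le\lambda$ throughout block $k$, then $\widehat X_{n_{k+1}}\le CX_k$ and $w_k\le C\omega_kX_k^q$. Here $C$ depends only on $R+\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The first bound is Doob's inequality, applied to each coordinate. Since $\sum\sigma_k^2=\sum a(n)^2<\infty$, it follows that $\sum\omega_k^2<\infty$ almost surely. It also follows that the martingale $\sum_{j<k}(\omega_j-\E[\omega_j\mid\F_{n_j}])$ is bounded in $L^2$, and so converges. This proves (i).

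For (ii), write $\widehat X=\widehat X_{n_{k+1}}$. By \eqref{abel}, $w_k\le2\omega_k\widehat X^q$. For $n_k\le n\le n_{k+1}$, Lemma~\ref{lem_comp} gives $\nm{J_n-\bar J_n}\le5w_k$, and we have $\nm{\bar J_n}\le\nm{J_{n_k}}+2(R+\lambda)$. Thus $\widehat X\le X_k+2(R+\lambda)+\widehat X/2$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem_test}
Assume (U1)--(U4) and $\epsilon<\lambda<\epsilon_*$. The following hold almost surely.
\begin{itemize}
\item[(i)] $\varphi_q(1+\nm{J_n})=O(1+S_{\lfloor t_n\rfloor})$.
\item[(ii)] If $\Gamma_q=0$, or if the sample path is bounded, then $\limsup_n|J_n(s)-J^*(s)|\le\epsilon h(s)$ for every $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a path on which (U3) and Lemma~\ref{lem_block}(i) hold. Fix $\theta\in(\epsilon,\lambda]$, and put $c=(\theta-\epsilon)/4$ and $V_k=V_\theta(J_{n_k})$. Eventually $\nm{\epsilon_n}\le\theta-2c$ and the blocks have length at least $1/2$. Also, $X_k$ is at most a constant multiple of $1+V_k$. Applying Lemma~\ref{lem_box} to $\bar J$, and then Lemmas~\ref{lem_comp} and~\ref{lem_block}, we obtain
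\begin{equation}\label{Vrec}
V_{k+1}\le(V_k-c)^++C\omega_k(1+V_k)^q,\qquad k\ge k_0 .
\end{equation}
Increase $k_0$ so that $C\omega_k(1+c)\le c$ for all $k\ge k_0$.

\emph{Case 1: $V_k\le c$ for some $k\ge k_0$.} By \eqref{Vrec}, the same is true of all later $k$, and then $V_k\to0$. Within block $k$ we have $V_\theta(J_n)\le V_k+5w_k$. Hence $V_\theta(J_n)\to0$.

\emph{Case 2: $V_k>c$ for all $k\ge k_0$.} Put
\[
G_k=1+V_{k_0}+C\sum_{k_0\le j<k}\omega_j(1+V_j)^q .
\]
Summing \eqref{Vrec} gives $G_k\ge1+V_k+c(k-k_0)$. In particular $G_{k+1}-G_k\le C\omega_kG_k^q$. By concavity, $\varphi_q(G_{k+1})-\varphi_q(G_k)\le C\omega_k$. Therefore
\begin{equation}\label{Gbound}
\varphi_q\big(1+V_k+c(k-k_0)\big)\le C'S_k+O(1).
\end{equation}
In view of \eqref{scale}, this forces $\Gamma_q>0$. The path must also be unbounded, because otherwise $\omega_k\to0$ would give $G_k=o(k)$.

Claim (i) is immediate in Case 1. In Case 2 it follows from \eqref{Gbound}, \eqref{scale} and Lemma~\ref{lem_block}(ii). Under the hypothesis of (ii), Case 1 holds for every $\theta$. Letting $\theta\downarrow\epsilon$ proves (ii).
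\end{proof}

The preceding proof pays for the noise separately in each block. Without branching, it is enough to pay once for the entire trajectory.

\begin{lemma}\label{lem_nonbranch}
Assume (U1)--(U4) and $\epsilon<\epsilon_*$. If the model is not branching, then $\sup_n\nm{J_n}<\infty$ almost surely.
\end{lemma}

\begin{proof}
Fix $\lambda\in(\epsilon,\epsilon_*)$. Define a matrix $Q$ as follows. Row $s$ is the common vector $p(s,u)$ of the recurrent pairs at $s$, and is zero if there are none. On a given path, take $m$ so large that $a(n)\le1/2$ and $\nm{\epsilon_n}\le\lambda$ for $n\ge m$. Filter the noise through $Q$:
\[
z_m=0,\qquad z_{n+1}=z_n+a(n)\left[Qz_n-z_n+M_{n+1}\right].
\]
The constants below do not depend on $m$.

\emph{Step 1: $\nm{z_n}\le CW_n^*$.} Since $Q$ is substochastic, its powers are bounded. So its eigenvalues lie in the closed unit disc, and $1$ is not an eigenvalue of its restriction to $E=\operatorname{range}(I-Q)$. Thus $E$ has a norm $|\cdot|$ in which $P=(I+Q)/2$ has operator norm $\rho<1$. The vector $x_n=z_n-W_n$ satisfies
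\[
x_{n+1}=\big[(1-2a(n))I+2a(n)P\big]x_n+a(n)(Q-I)W_n .
\]
Hence $x_n\in E$ and $|x_{n+1}|\le(1-2a(n)(1-\rho))|x_n|+C'a(n)W_n^*$. By induction, $|x_n|\le C'W_n^*/(2-2\rho)$. This proves the claim.

\emph{Step 2: a pathwise bound.} Let $y_n=J_n-J^*-z_n$ and $\zeta_n(s,u)=p(s,u)z_n-(Qz_n)(s)$. By \eqref{centred},
\[
y_{n+1}(s)=(1-a(n))y_n(s)+a(n)\max_u\big[p(s,u)y_n-\Delta(s,u)+\zeta_n(s,u)+\epsilon_n(s)\big].
\]
Fix $l\ge m$ and put $Z=\max_{m\le n\le l}\nm{z_n}$. For $m\le n\le l$ we have $|\zeta_n|\le2Z$, and \emph{$\zeta_n$ vanishes on recurrent pairs}. Set
\[
U=\nm{y_m}\one+\lambda h+2Zf,\qquad L=\nm{y_m}\one+(\lambda+2Z)h .
\]
If $y_n\le U$, then \eqref{h} and \eqref{f} show that every term in the maximum is at most $U(s)$. If $y_n\ge-L$, then \eqref{h} shows that the term of a greedy action is at least $-L(s)$. By induction, $-L\le y_l\le U$. Together with Step 1, this gives
\begin{equation}\label{pathwise}
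\nm{J_l-J^*}\le\nm{J_m-J^*}+C(1+W_l^*),\qquad l\ge m .
\end{equation}

\emph{Step 3: state-dependent noise.} Let $Y_n=1+\max_{i\le n}\nm{J_i}$. By (U2) and (U4), the series $\sum a(n)M_{n+1}/Y_n$ converges almost surely. Increase $m$ until its partial sums starting at $m$ have norm at most $1/(4C)$, with $C$ as in \eqref{pathwise}. Then \eqref{abel} gives $CW_l^*\le Y_l/2$. By \eqref{pathwise},
\[
Y_l\le Y_m+2\nm{J^*}+C+Y_l/2\qquad\text{for all }l\ge m .
\]
Hence $Y_l$ is bounded.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm_main}
Assume (U1) and (U2), and let $\epsilon\ge0$ and $0\le q\le1$. AVI is universally stable if and only if both of the following hold:
\begin{itemize}
\item[(a)] $\epsilon<\epsilon_*$;
\item[(b)] the model is not branching, or $\Gamma_q=0$.
\end{itemize}
In that case, $\limsup_n|J_n(s)-J^*(s)|\le\epsilon h(s)$ almost surely, where $h$ is given by Lemma~\ref{lem_pot} for any $\lambda\in(\epsilon,\epsilon_*)$. In particular, $J_n\to J^*$ if $\epsilon=0$.

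If (b) fails, then for every $\delta\in(0,1)$ there are an initial point and a noise satisfying (U4) for which, with $\epsilon_n=0$, $\nm{J_n}\to\infty$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Sufficiency and the limiting bound follow from Lemmas~\ref{lem_test} and~\ref{lem_nonbranch}.

Suppose that (a) fails. Let $\pi'$ be the state marginal of a measure attaining $\epsilon_*$. Invariance gives $\pi'(TJ-J)\ge-\epsilon_*$ for all $J$. Take $M_n=0$ and $\epsilon_n=(\epsilon_*+(1+t_n)^{-1})\one$, which satisfies (U3). Then
\[
\pi'J_n\ge\pi'J_0+\sum_{i<n}\frac{a(i)}{1+t_i}\ge\pi'J_0+\log(1+t_n)\to\infty .
\]

Suppose that (b) fails. Let $S_k^{(N)}$ be the analogue of $S_k$ for the shifted sequence $a(N+\cdot)$. The original blocks with indices $\lceil t_N\rceil\le j<k$ are covered by the first $k$ shifted blocks, and each shifted block meets at most two original ones. So $S_k-S_{\lceil t_N\rceil}\le2S_k^{(N)}$. Every shifted sequence therefore has index at least $\Gamma_q/2$.

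Choose a vector $z$ with $vz=1$, put $\Lambda=\max\{1,\nm z\}$, and let $C$ be given by Theorem~\ref{thm_escape}. Choose $\kappa$ with $\kappa\Gamma_q/2>C$. Then choose $N$ with $C(1+\kappa)^2\sum_{n\ge N}a(n)^2\le\delta$. With independent uniform signs $\xi_n$, let
\[
M_{n+1}=\one\{n\ge N\}\,\kappa\,\xi_{n+1}(1+\nm{J_n})^qz .
\]
This satisfies (U4), and it satisfies (N) from time $N$ onwards. If $J_0=x\one$ with $x>0$, then $J_N$ is deterministic, $\pi J_N\ge x-Rt_N$ and $\nm{J_N}\le x+Rt_N$. For large $x$, Theorem~\ref{thm_escape} applies to the recursion started at time $N$.
\end{proof}

\begin{corollary}\label{cor}
Let the model be branching and satisfy (U1), and let $\epsilon<\epsilon_*$ and $0\le q\le1$.
\begin{itemize}
\item[(i)] For $a(n)=(n+N)^{-\beta}$ with $N\ge1$ and $1/2<\beta\le1$, AVI is universally stable if and only if $\beta>2q/(1+2q)$.
\item[(ii)] AVI is universally stable for all step-sizes satisfying (U2) if and only if $q\le1/2$.
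\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from the discussion of \eqref{poly}, and it gives the necessity in (ii). For sufficiency, $\sum\sigma_k^2<\infty$ and the Cauchy--Schwarz inequality give $S_k=o(\sqrt k)$. On the other hand, $\varphi_q(k)\ge2(\sqrt k-1)$ when $q\le1/2$.
\end{proof}

\subsection{A note on discounted problems}

For $\gamma<1$, the operator $T_\gamma$ is a contraction and AVI is stable. We now ask how large the iterates can become. Let $H=1/(1-\gamma)$.

\begin{theorem}\label{thm_disc}
Consider \eqref{avi} with $T_\gamma$ in place of $T$, $\epsilon_n=0$ and $q=1$.
\begin{itemize}
\item[(i)] Assume (U2) and (U4). There is $C$, depending only on $d,R,K$, such that with probability at least $1-C\sum_na(n)^2$,
\[
\sup_n\nm{J_n}\le C(\nm{J_0}+H)\exp\Big(\sum_k\big(C\sigma_k-\tfrac1{8H}\big)^+\Big).
\]
\item[(ii)] Let the undiscounted model be branching. Fix $1/2<\beta<2/3$, $\delta\in(0,1)$ and $\kappa,\Lambda,R_0$. There are $N$, $J_0$, $\gamma_0<1$ and $c',C'>0$ with the following property. For $a(n)=(n+N)^{-\beta}$, every $\gamma\in[\gamma_0,1)$ and every noise satisfying (N), with probability at least $1-\delta$,
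\[
c'H^{(2-3\beta)/\beta}\le\log\sup_n\nm{J_n}\le C'H^{(2-3\beta)/\beta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
By enlarging $C$, we may assume $a(n)\le1/2$, so that all blocks have length at least $1/2$. By Lemma~\ref{lem_block}(i) and the Chebyshev and Doob inequalities, outside an event of probability $O(dK^2\sum a(n)^2)$ we have
\[
\omega_k\le\tfrac1{20}\quad\text{and}\quad\Big|\sum_{j<k}\big(\omega_j-\E[\omega_j\mid\F_{n_j}]\big)\Big|\le1\qquad\text{for all }k .
\]
The noise-free recursion satisfies $\nm{\bar J_{n+1}}\le(1-a(n)/H)\nm{\bar J_n}+a(n)R$. Since $e^{-1/(2H)}\le1-1/(4H)$, Lemmas~\ref{lem_comp} and~\ref{lem_block} give
\[
X_{k+1}\le\big(1-\tfrac1{4H}+C_1\omega_k\big)X_k+2R+1 .
\]
Put $Z_k=\max\{X_k,8(2R+1)H\}$. Then $Z_{k+1}\le\max\{Z_0,Z_k\exp(C_1\omega_k-1/(8H))\}$. Consequently
\[
Z_k\le Z_0\max_{i\le k}\exp\sum_{i\le j<k}\big(C_1\omega_j-\tfrac1{8H}\big)
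\le Z_0\exp\Big(2C_1+\sum_j\big(2\sqrt d\,KC_1\sigma_j-\tfrac1{8H}\big)^+\Big).
\]
Lemma~\ref{lem_block}(ii) controls the iterates inside the blocks.
\end{proof}

Part (ii) is proved in Section~\ref{sec_finish}. For fixed polynomial step-sizes with $\beta>2/3$, we have $\sum\sigma_k<\infty$, and the bound in (i) is $O(\nm{J_0}+H)$. The exponent $2/3$ thus remains visible under contraction. The discounted version of Example~\ref{ex} satisfies (N), with the same constants, for $\gamma\ge3/4$. It exhibits the peak in (ii), although its fixed point is $-\one$ for every $\gamma$.

\subsection{Relation to earlier work}

Theorem~\ref{thm_main} concerns the stability assertion of \cite[Theorem 2]{RB}. Our proofs do not use results from that paper. Its contraction hypothesis corresponds to $\I=\emptyset$, the case in which all policies are proper \cite{NDP}. Conditions (a) and (b) then hold automatically.

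When $\I\ne\emptyset$, the Borkar--Meyn test \cite{BM} does not apply. Indeed, for any invariant state marginal $\pi'$, the quantity $\pi'J$ is nondecreasing along the scaled ODE. Abounadi, Bertsekas and Borkar \cite{ABB} handle nonexpansive maps by comparison with a projected recursion. That comparison uses nonexpansiveness of the update for each realization of the noise, which fails in \eqref{exrec}.

The closest boundedness results for improper policies are those of Yu and Bertsekas \cite{YB}, and of Yu \cite{Yu} for games. They concern Q-learning with transitions drawn from the true law. Example~\ref{ex} shows that they do not extend to all unbiased samplers, even when the importance weights are at most $2$.

Bravo and Cominetti \cite{BC} treat nonexpansive maps in arbitrary finite-dimensional norms, and allow many fixed points. For polynomial step-sizes they obtain convergence when $\beta>2/3$ and the variance is bounded. For quadratically growing variance, their Theorem 3.1 requires $\beta>4/5$ and the additional almost sure bound $\nm{J_{n+1}}\le\nm{J_n}+O(a(n))$. For SSP operators, Corollary~\ref{cor} removes the additional hypothesis, lowers $4/5$ to $2/3$, and shows that $2/3$ is optimal for every branching model.

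Subtracting an averaged noise sequence is a device used in \cite{Ts,BC}. In Lemma~\ref{lem_nonbranch} we average through the recurrent dynamics, which makes the resulting perturbation vanish on all recurrent pairs. Finally, for Euclidean nonexpansive maps, Tamizholi, Chandak and Singh \cite{TCS} prove mean-square boundedness under quadratic variance growth for all $1/2<\beta<1$. The instability found here therefore depends on the norm.

\section{Instability analysis of branching models}\label{sec_escape}

We prove Theorem~\ref{thm_escape} and Theorem~\ref{thm_disc}(ii) together. Throughout this section the model is branching, (U2) and (N) hold, $\epsilon_n=0$, and the operator is $T_\gamma$ with $1/2\le\gamma\le1$. Unless stated otherwise, constants depend only on the model and $\Lambda$. By (N), each iterate is bounded by a deterministic number, so all moments below are finite.

\subsection{The drift created by a choice of action}

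Let $b=\min\{\mu(s_0,u),\mu(s_0,u')\}>0$.

\begin{lemma}\label{lem_drift}
For every $J$,
\[
\pi(T_\gamma J-J)\ge\tfrac b2|vJ|-R-(1-\gamma)\nm J .
\]
\end{lemma}

\begin{proof}
For each pair $(s,u'')$, the number $TJ(s)+R-p(s,u'')J$ is nonnegative. For one of the two distinguished pairs it is at least $|vJ|$. Averaging with respect to $\mu$ gives $\pi TJ+R-\pi J\ge b|vJ|$. Now apply this to $\gamma J$.
\end{proof}

We must show that the dynamics cannot keep $vJ_n$ near zero. For this purpose we use shorter blocks, of mesh $\ell$, where $1/\ell$ is an integer. Let
\[
m_j=\min\{n:t_n\ge j\ell\},\qquad\tau_j=\Big(\sum_{m_j\le n<m_{j+1}}a(n)^2\Big)^{1/2}.
\]
These blocks refine the earlier ones, so
\begin{equation}\label{refine}
\sum_{j<k}\tau_j\ge S_{\lfloor k\ell\rfloor}.
\end{equation}
From now on, $X_j$ and $w_j$ refer to the short blocks. That is, $X_j=1+\nm{J_{m_j}}$ and $w_j=W^*_{m_{j+1}}$, where $W$ and $\bar J$ start at $m_j$. Put
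\[
D_j=\sum_{m_{j+1}\le n<m_{j+2}}a(n)|vJ_n|,\qquad X_*=4+2R_0,\qquad\alpha=(1+\kappa)\Big(\sum_na(n)^2\Big)^{1/2}.
\]
Note that $D_j$ is summed over the \emph{next} block. This allows the step-sizes to be irregular. Write $\E_j$ and $\operatorname{Var}_j$ for the conditional mean and variance given $\F_{m_j}$.

\begin{lemma}\label{lem_two}
There are positive constants $\ell,\alpha_0,c_1,C_1$ such that, if $\alpha\le\alpha_0$, then for every $j$,
\begin{gather}
\E_jw_j^2\le C_1^2\kappa^2\tau_j^2X_j^{2q},\qquad\operatorname{Var}_jD_j\le C_1^2\kappa^2(\tau_j^2+\tau_{j+1}^2)X_j^{2q},\label{second}\\
\tfrac b2\,\E_jD_j\ge c_1\kappa\tau_jX_j^q\quad\text{on }\{X_j\ge X_*\}.\label{first}
\end{gather}
Moreover, for $m_j\le n\le m_{j+1}$,
\begin{equation}\label{within}
\nm{J_n}\le X_j+2w_j,\qquad\nm{J_n-J_{m_j}}\le X_j/10+2w_j .
\end{equation}
\end{lemma}

\begin{proof}
We will take $\ell\le1/(30(R+2))$ and $\alpha_0\le\ell/2$. Each short block then has length between $\ell/2$ and $3\ell/2$. Write $X=X_j$, and let $m_j\le n\le m_{j+2}$. Nonexpansiveness gives, by induction,
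\[
\nm{\bar J_n-J_{m_j}}\le(t_n-t_{m_j})\nm{T_\gamma J_{m_j}-J_{m_j}}\le3\ell(R+2)X\le X/10 .
\]
Also $\nm{\bar J_n}\le\nm{J_{m_j}}+3\ell R\le X$. By Lemma~\ref{lem_comp},
\begin{equation}\label{short}
\nm{J_n-\bar J_n-W_n}\le6\ell W_n^*\le W_n^*/10 .
\end{equation}
These estimates prove \eqref{within}. They also give
\begin{equation}\label{move}
\nm{J_n-J_{m_j}}\le X/10+\tfrac{11}{10}W_n^* .
\end{equation}

\emph{Upper bounds.} Put $s_n^2=\sum_{m_j\le i<n}a(i)^2$ and $\theta_n=\kappa s_nX^q$. Let $\nm\cdot_4$ denote the conditional $L^4$ norm. By \eqref{move} and $X\ge1$, we have $(1+\nm{J_i})^q\le2(X^q+W_n^*)$ for $m_j\le i\le n$.

The Burkholder and Doob inequalities \cite{Bu} bound the $L^4$ norm of the maximum of a real martingale started at zero by an absolute constant times the $L^4$ norm of its square function. Applying them to each coordinate and using (N), we get
\[
\nm{W_n^*}_4\le C_0\kappa s_n\big(X^q+\nm{W_n^*}_4\big).
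\]
Here $C_0$ depends only on $d$ and $\Lambda$. Take $\alpha_0\le1/(32C_0)$. Then
\begin{equation}\label{fourth}
\nm{W_n^*}_4\le2C_0\theta_n\le X/16 .
\end{equation}
This proves the first part of \eqref{second}, with $C_1=2C_0$. By \eqref{short} and $|vx|\le2\nm x$, replacing $J_n$ by $\bar J_n$ in $D_j$ changes it by at most $W^*_{m_{j+2}}$. The resulting sum is $\F_{m_j}$-measurable. The second part of \eqref{second} follows.

\emph{Lower bound.} Suppose that $X\ge X_*$ and $m_{j+1}\le n<m_{j+2}$. By \eqref{fourth}, $W_n^*\le X/8$ with conditional probability at least $1/2$. On that event, \eqref{move} gives $\nm{J_i}\ge X/2\ge R_0$ for all $m_j\le i\le n$.

Let $Z=vW_n$. Then $\E_jZ=0$ and $\nm Z_4\le4C_0\theta_n$. By (N) and the orthogonality of martingale increments, $\E_jZ^2\ge\theta_n^2/8$. H\"older's inequality now gives
\[
\E_j|Z|\ge\frac{(\E_jZ^2)^{3/2}}{(\E_jZ^4)^{1/2}}\ge c_0\theta_n,\qquad c_0=\frac{8^{-3/2}}{16C_0^2}.
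\]
The number $z=v\bar J_n$ is $\F_{m_j}$-measurable. Therefore
\[
\E_j|z+Z|\ge\max\{|z|,\ \E_j|Z|-|z|\}\ge c_0\theta_n/2 .
\]
By \eqref{short} and \eqref{fourth}, $\E_j|vJ_n-z-Z|\le24\ell C_0\theta_n$. Neither $c_0$ nor $C_0$ depends on $\ell$, so we may also require $24\ell C_0\le c_0/4$. Since $s_n\ge\tau_j$, we obtain $\E_j|vJ_n|\ge c_0\kappa\tau_jX^q/4$. Summing over block $j+1$ proves \eqref{first}, with $c_1=\min\{1,b\ell c_0/16\}$.
\end{proof}

\subsection{Accumulating the drift}

\begin{proposition}\label{prop}
There are constants $c,C>0$ with the following property. Suppose that $\kappa\Gamma_q>C$. Suppose also that either $\gamma=1$, or $q=1$ and $1-\gamma\le1/C$. Let
\[
k_\gamma=\inf\{j:c\kappa\tau_j<1-\gamma\},
\]
which is infinite if $\gamma=1$. If $\pi J_0\ge\nm{J_0}/2$ and $\nm{J_0}\ge x_0$, then with probability at least $1-C\alpha^2$,
\begin{equation}\label{growth}
\varphi_q(2X_k)\ge\frac{c\kappa}4\sum_{j<k}\tau_j\qquad\text{for all integers }0\le k\le k_\gamma .
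\end{equation}
The threshold $x_0$ depends only on the model, the step-sizes and $q,\kappa,\Lambda,R_0$.
\end{proposition}

\begin{proof}
Put $\eta=\min\{1/48,c_1/(52C_1)\}$ and $c=c_1/4$. We take $C$ large enough that $1-\gamma\le\eta$, and that the probability bound is vacuous unless $\alpha\le\min\{\alpha_0,\eta\}$. Define
\[
Y_k=\max_{j\le k}X_j,\qquad B_k=\kappa\sum_{j<k}\tau_jX_j^q .
\]

\emph{Step 1: the fluctuations are small relative to $Y_k$.} Let $\xi_j$ be any one of the three sequences
\[
w_j-\E_jw_j,\qquad D_j-\E_jD_j,\qquad\sum_{m_j\le n<m_{j+1}}a(n)\pi M_{n+1}.
\]
Then $\xi_j/Y_j$ is $\F_{m_{j+2}}$-measurable and has mean zero given $\F_{m_j}$. By \eqref{second}, its second moment is at most $C_1^2\kappa^2(\tau_j^2+\tau_{j+1}^2)$. Apply Doob's inequality separately to the even and odd indices. With probability at least $1-C\alpha^2$, all partial sums of $\sum\xi_j/Y_j$ have absolute value at most $\eta$, for all three sequences. We work on this event. By \eqref{abel},
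\begin{equation}\label{good}
\Big|\sum_{j<k}\xi_j\Big|\le2\eta Y_k\qquad\text{for all }k .
\end{equation}

\emph{Step 2: an upper bound on $Y_k$.} By \eqref{second} and \eqref{good},
\[
\sum_{j<k}w_j\le C_1B_k+2\eta Y_k .
\]
By \eqref{within}, $X_{j+1}\le X_j+1+2w_j$. Hence $Y_k\le X_0+k+2C_1B_k+4\eta Y_k$, and so
\begin{equation}\label{Y}
Y_k\le2X_0+2k+4C_1B_k .
\end{equation}

\emph{Step 3: a lower bound on $X_k$.} Let $k\ge1$ and suppose that $X_0,\dots,X_{k-1}\ge X_*$. We have $X_k\ge1+\pi J_{m_k}$, $1+\pi J_0\ge X_0/2$ and $Rt_{m_k}\le k$. Apply $\pi$ to the recursion and sum over $n<m_k$. Lemma~\ref{lem_drift} and \eqref{within} give
\[
X_k\ge\frac{X_0}2+\frac b2\sum_{j<k-1}D_j-k-(1-\gamma)\sum_{j<k}(X_j+2w_j)+\sum_{n<m_k}a(n)\pi M_{n+1}.
\]
We estimate three of these terms.
\begin{itemize}
\item By \eqref{first} and \eqref{good}, the term containing $D_j$ is at least $c_1B_{k-1}-2\eta Y_k$. Since $B_k-B_{k-1}\le\eta Y_k$, it is at least $c_1B_k-3\eta Y_k$.
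\item By Step 2, $2(1-\gamma)\sum_{j<k}w_j\le2\eta C_1B_k+\eta Y_k$.
\item By \eqref{good}, the last sum is at least $-2\eta Y_k$.
\end{itemize}
Thus
\[
X_k\ge\frac{X_0}2+(c_1-2\eta C_1)B_k-k-6\eta Y_k-(1-\gamma)\sum_{j<k}X_j .
\]
Substituting \eqref{Y} and using the choice of $\eta$, we get
\[
X_k\ge\frac{X_0}4+2cB_k-2k-(1-\gamma)\sum_{j<k}X_j .
\]
For $k\le k_\gamma$ we have $(1-\gamma)\sum_{j<k}X_j\le cB_k$. With $A_k=X_0/4+cB_k$, we conclude that
\begin{equation}\label{boot}
X_k\ge A_k-2k\quad\text{if }k\le k_\gamma\text{ and }X_0,\dots,X_{k-1}\ge X_* .
\end{equation}

\emph{Step 4: the drift outgrows the cost.} By \eqref{refine} and \eqref{scale},
\[
\liminf_k\frac{\sum_{j<k}\tau_j}{\varphi_q(4k)}\ge\frac{\ell\,\Gamma_q}4 .
\]
Take $C\ge16/(c\ell)$. Since $\kappa\Gamma_q>C$, we can choose $x_0\ge8X_*$ so large that
\begin{equation}\label{start}
\varphi_q(x_0/4)+\frac{c\kappa}4\sum_{j<k}\tau_j\ge\varphi_q(4k)\qquad\text{for all }k\ge1 .
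\end{equation}
This choice does not involve $\gamma$.

We show by induction that $X_k\ge A_k/2$ for $k\le k_\gamma$. This is clear for $k=0$. Assume it for all $j<k$. For these $j$ we have $X_j\ge A_0/2\ge X_*$ and
\[
A_{j+1}\ge A_j+y_jA_j^q,\qquad\text{where }y_j=c\kappa\tau_j/2\le1 .
\]
On $[A_j,2A_j]$, the derivative of $\varphi_q$ is at least $A_j^{-q}/2$. Hence $\varphi_q(A_{j+1})\ge\varphi_q(A_j)+y_j/2$, and
\begin{equation}\label{A}
\varphi_q(A_k)\ge\varphi_q(A_0)+\frac{c\kappa}4\sum_{j<k}\tau_j .
\end{equation}
By \eqref{start}, $A_k\ge4k$. Now \eqref{boot} gives $X_k\ge A_k/2$, which completes the induction. Finally, \eqref{growth} follows from \eqref{A}.
\end{proof}

\subsection{Completing the proofs}\label{sec_finish}

\begin{proof}[Proof of Theorem~\ref{thm_escape}]
Apply Proposition~\ref{prop} with $\gamma=1$. As in its proof, we may assume $\alpha\le\alpha_0$. By \eqref{second}, $\sum_j\E(w_j/X_j)^2<\infty$, so $w_j/X_j\to0$ almost surely. By \eqref{within}, $1+\nm{J_n}\ge X_j/2$ for all large $j$ and $m_j\le n<m_{j+1}$. For such $n$ we have $\lfloor t_n\rfloor=\lfloor j\ell\rfloor$. Thus \eqref{growth} and \eqref{refine} give
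\[
\varphi_q\big(4(1+\nm{J_n})\big)\ge\frac{c\kappa}4S_{\lfloor t_n\rfloor}.
\]
The right side tends to infinity, because $\Gamma_q>0$. Together with \eqref{scale}, this proves divergence and the lower bound on its rate. Since (N) implies (U4), the upper bound is Lemma~\ref{lem_test}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_disc}(ii)]
Here $\Gamma_1=\infty$, and (U4) holds with $K=\Lambda\kappa$. Choose $N$ so that the failure probabilities in Proposition~\ref{prop} and Theorem~\ref{thm_disc}(i) sum to at most $\delta$. Then take $J_0=x_0\one$. Neither choice depends on $\gamma$, and the implied constants below may depend on all the fixed parameters.

As in \eqref{poly}, $\tau_j\asymp j^{-\chi}$ with $\chi<1$, and all $\tau_j$ are positive. Hence $k_\gamma\asymp H^{1/\chi}$ as $\gamma\uparrow1$. At $k=k_\gamma$, the right side of \eqref{growth} has order
\[
H^{(1-\chi)/\chi}=H^{(2-3\beta)/\beta}.
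\]
This gives the lower bound. In Theorem~\ref{thm_disc}(i), only the first $O(H^{1/\chi})$ terms of the sum are nonzero, and their total is $O(H^{(1-\chi)/\chi})$. This gives the upper bound.
\end{proof}

\section{Asynchronous approximate value iteration}\label{sec_async}

Following \cite{Ts}, but without communication delays, consider
\begin{equation}\label{async}
J_{n+1}(s)=J_n(s)+a(n,s)\left[TJ_n(s)-J_n(s)+\epsilon_n(s)+M_{n+1}(s)\right].
\end{equation}
We replace (U2) by the following assumption.
\begin{itemize}
\item[\textbf{(U2$'$)}] Each $a(n,s)\in[0,1]$ is $\F_n$-measurable. Almost surely, $\sum_na(n,s)=\infty$ and $\sum_na(n,s)^2<\infty$ for every $s$.
\end{itemize}

\begin{theorem}\label{thm_async}
Assume (U1), and let $q=1$ and $0\le\epsilon<\epsilon_*$. The following are equivalent.
\begin{itemize}
\item[(i)] The iterates \eqref{async} are almost surely bounded for every initial point and all step-sizes, errors and noises satisfying (U2$'$), (U3) and (U4).
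\item[(ii)] Every recurrent pair $(s,u)$ has $p(s,u)=e_s$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). We follow the proof of Lemma~\ref{lem_nonbranch}, using $a(n,s)$ in coordinate $s$ of both $z_n$ and $W_n$. The matrix $Q$ is now diagonal, with entries in $\{0,1\}$. If $Q_{ss}=1$, then $z_n(s)=W_n(s)$. If $Q_{ss}=0$, then $x_n=z_n(s)-W_n(s)$ satisfies
\[
x_{n+1}=(1-a(n,s))x_n-a(n,s)W_n(s).
\]
Thus $\nm{z_n}\le2W_n^*$, which replaces Step 1. Step 2 is coordinatewise and is unchanged. In Step 3, each martingale $\sum_na(n,s)M_{n+1}(s)/Y_n$ is square integrable and has almost surely finite predictable quadratic variation. It therefore converges almost surely, and (i) follows as before.

Now suppose that some recurrent pair $(s_0,u_0)$ has $p(s_0,u_0)\ne e_{s_0}$. Enlarge the model by adding, for each pair $(s,u)$, a lazy copy with reward $r(s,u)/2$ and transition vector $(p(s,u)+e_s)/2$. The new Bellman operator $T'$ satisfies
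\[
T'J-J=\max\{TJ-J,\ (TJ-J)/2\}
\]
componentwise. So $J^*$ is its only fixed point. An invariant measure remains invariant when it is moved to the lazy copies. Hence both $(s_0,u_0)$ and its copy are recurrent, and the enlarged model is branching.

Take $a(n)=(n+1)^{-3/5}$ and $\epsilon_n=0$. By Theorem~\ref{thm_main}, there are an initial point and a noise $M'$ satisfying (U4) for which synchronous AVI for $T'$ diverges with positive probability. Along that process, put
\[
a(n,s)=\begin{cases}a(n)&\text{if }TJ_n(s)\ge J_n(s),\\ a(n)/2&\text{otherwise,}\end{cases}
\qquad M_{n+1}(s)=\frac{a(n)}{a(n,s)}M'_{n+1}(s).
\]
These satisfy (U2$'$) and (U4), and the same process solves \eqref{async} for $T$. So (i) fails.
\end{proof}

For instance, delete the two self-loops from Example~\ref{ex}. The remaining cycle is not branching. For $\epsilon<1$, synchronous AVI is then universally stable for all step-sizes satisfying (U2), while asynchronous AVI can still diverge.

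\section{Conclusions}

For finite models, we have determined when the contraction hypothesis of \cite{RB} can be replaced by uniqueness of the fixed point. The bias must be smaller than the least average cost of cycling. If the cycles offer no choice of transition law, nothing more is needed for synchronous AVI. If they do, stability under all admissible noises is equivalent to $\Gamma_q=0$. For the standard noise model and polynomial step-sizes, this means $\beta>2/3$. For $1/2<\beta<2/3$, discounting restores boundedness but can leave a stretched-exponential peak.

Two questions remain. When $0<\Gamma_q<\infty$, we have shown divergence for sufficiently strong noise, but have not found the critical noise strength of a given sampler. Also, our instability proof uses the convexity of $T$, so it does not classify zero-sum games, where maxima and minima create drifts in opposite directions.

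\begin{thebibliography}{99}
\bibitem{ABB} J. Abounadi, D. P. Bertsekas and V. Borkar. Stochastic approximation for nonexpansive maps: application to Q-learning algorithms. \emph{SIAM J. Control Optim.}, 41(1):1--22, 2002.
\bibitem{BT91} D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.}, 16(3):580--595, 1991.
\bibitem{NDP} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{BM} V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38(2):447--469, 2000.
\bibitem{BC} M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193.
\bibitem{Bu} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1(1):19--42, 1973.
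\bibitem{dA} L. de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.
\bibitem{RB} A. Ramaswamy and S. Bhatnagar. Analyzing approximate value iteration algorithms. arXiv preprint, first version September 2017.
\bibitem{TCS} R. Tamizholi, S. Chandak and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846.
\bibitem{TS} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In \emph{Proceedings of the Connectionist Models Summer School}, 1993.
\bibitem{Ts} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.
\bibitem{vH} H. van Hasselt. Double Q-learning. In \emph{Advances in Neural Information Processing Systems 23}, 2010.
\bibitem{Yu} H. Yu. Stochastic shortest path games and Q-learning. arXiv:1412.8570.
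\bibitem{YB} H. Yu and D. P. Bertsekas. On boundedness of Q-learning iterates for stochastic shortest path problems. \emph{Math. Oper. Res.}, 38(2):209--227, 2013.
\end{thebibliography}

\end{document}
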